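# Multitask Reinforcement Learning with Any Shared Representation Is Polynomially Equivalent to Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for multitask representation learning in reinforcement learning (RL) rely on a structural condition that enables exploration, usually low rank. We show that no such condition has to be assumed. We study tasks that share an arbitrary representation, in the sense that a head on top of it computes the conditional expectation of every bounded function of the next state. For every representation class, head class and action set, we prove that RL has polynomial sample complexity if and only if its one-step version, a contextual bandit with an option to stop, does. Our algorithm MARBLE uses a multitask bandit learner as a black box, and its overhead does not depend on the number of tasks. With polynomially many actions, the benefit of multitask learning in RL therefore matches its benefit in supervised learning, up to polynomial factors and polynomial changes of accuracy. We then characterize the representations with convex head classes that make a downstream task learnable at a cost independent of the number of actions. The heads must be learnable along every fixed policy, and the transitions must have low approximate rank, with bounded coefficients, across the actions at each state. Low rank across states is unnecessary.

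## 1 Introduction

Multitask representation learning fits one representation to several upstream tasks and leaves only a head to be learned for each task. In supervised learning, its benefit is understood for general representations and heads (Baxter, 2000; Maurer et al., 2016). In RL the agent must also explore. Cheng et al. (2022) showed that the benefit survives exploration when the tasks are low-rank Markov decision processes (MDPs) with common features. They also showed that the learned features remove the number of actions from the downstream sample complexity.

Low rank plays two roles in their analysis. It makes the heads easy to estimate, and it bounds the number of exploration rounds through an elliptical potential. Extensions replace the second role by another assumption, such as a bounded eluder dimension. This leaves two questions.

- First, in the upstream, which shared representations permit sample-efficient multitask RL, and how much of the one-step benefit survives a long horizon?
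- Second, in the downstream, which representations make a task learnable regardless of the number of actions?

**Main contributions:** We keep one property of the low-rank model: the expectation of any bounded function of the next state is a head applied to the representation. We assume nothing about rank, linearity, reachability, coverage, or a model class for the next state.

- First, we reduce multitask RL to multitask contextual bandits (Theorem 4.2). The two problems are polynomially equivalent for every representation class and action set (Theorem 4.3).
- Second, with $K$ actions, multitask RL and multitask supervised learning bound each other's sample complexity (Corollary 4.4). If the heads have Rademacher complexity $\sqrt{d/n}$, then $\mathrm{poly}(d,K,H,1/\epsilon)\,(1+\ln|\Phi|/T)$ episodes per task suffice, where $H$ is the horizon, $\Phi$ the representation class and $T$ the number of tasks. In particular, the two norm bounds that normalize a low-rank MDP suffice by themselves, whatever the rank.
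- Finally, for a known representation with a convex head class, we give a necessary and sufficient condition for downstream learning at a polynomial cost free of $K$ (Theorem 5.2).

The results are statistical. The polynomials have large degree, the algorithm is not computationally efficient, and we do not improve the known rates for low-rank MDPs.

**Notations:** We write $[n]=\{1,\dots,n\}$, $u_+=\max\{u,0\}$, and $\triangle$ for symmetric difference. For a randomized policy $p$, let $f(s,p)=\mathbb E_{a\sim p_s}f(s,a)$. The Rademacher average of a class $\mathcal G$ on points $z_1,\dots,z_n$ is $\mathbb E\sup_{g\in\mathcal G}\frac1n\sum_i\sigma_ig(z_i)$, where the $\sigma_i$ are independent uniform signs. Points may repeat.

## 2 Related work

**Multitask RL:** Cheng et al. (2022) and Agarwal et al. (2023) study low-rank tasks with shared features. Lu et al. (2022) allow general representations, with bounds that depend on the eluder dimension. These works give sufficient conditions for a benefit.

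**Single-task RL under low-rank and sparse MDPs:** Low-rank MDPs can be learned with a model class (Agarwal et al., 2020) or without one (Mhammedi et al., 2023). Huang and Cheng (2026) obtain near-optimal model-based rates. Golowich et al. (2024a) handle high-dimensional features under an $\ell_1$ constraint in polynomial time. Their work is the closest precedent for replacing rank by a norm.

**General function approximation:** Our Assumption 3.2 is the multitask form of the closure assumption of Wang et al. (2020), whose bounds also depend on the eluder dimension. Bounds for kernel heads depend on the information gain (Yang et al., 2020) or on a measure of distribution mismatch (Long and Han, 2022). Xie et al. (2023) assume coverability, whereas we derive an approximate cover from closure. The general bounds of Foster et al. (2021) are separated by an estimation complexity of the model class, which here can grow with the number of states. To our knowledge, no necessary and sufficient condition was known in this model, even for one task.

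**Separations between RL and one-step learning:** Without closure, RL can be exponentially harder than one-step learning (Krishnamurthy et al., 2016; Du et al., 2020). With closure, there are still cryptographic obstacles to efficient reductions from exploration to regression (Golowich et al., 2024b; Rohatgi and Foster, 2025).

**Techniques:** We use backward policy search (Bagnell et al., 2003) and rewards for reaching unfamiliar states (Brafman and Tennenholtz, 2002). Running a learner on all labelings to obtain a cover is due to Benedek and Itai (1991); see also Hopkins et al. (2022). Lemma A.1 is an elementary relative of factorization theorems for operators on spaces of continuous functions (Pisier, 1986). Appendix C uses the classical duality argument for linear recovery on symmetric convex classes (Bakhvalov, 1971).

## 3 Problem formulation

### 3.1 Episodic MDPs with a shared representation

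The state set $\mathcal S$ and action set $\mathcal A$ are finite, with $|\mathcal S|\ge2$ and $K=|\mathcal A|$. No bound depends on $|\mathcal S|$, and $K$ appears only where displayed.

A task has an unknown initial distribution $P_0$ and unknown kernels $P_1,\dots,P_H$. At step $h\le H$, the agent either plays an action in $\mathcal A$ or plays $\bot$, which ends the episode. The rewards $r_h(s,a)$ and the terminal reward $r_{H+1}(s)$ are known and nonnegative. They sum to at most $1$ along every trajectory, from any state and step. Ordinary MDPs correspond to $r_h(s,\bot)=0$, so our upper bounds apply to them. We write $(PV)(s,a)=\mathbb E_{s'\sim P(\cdot|s,a)}V(s')$.

**Definition 3.1 (Representation class).** A representation class is a set $\Phi$ together with a head class $\mathcal F_\phi\subseteq[0,1]^{\mathcal S\times\mathcal A}$ for each $\phi\in\Phi$. A kernel $P$ is *admissible* for $\phi$ if $PV\in\mathcal F_\phi$ for every $V:\mathcal S\to[0,1]$.

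**Assumption 3.2 (Shared representation).** For each $h\in[H]$, there is an unknown $\phi_h\in\Phi$ for which $P_h^1,\dots,P_h^T$ are all admissible.

In the model of Cheng et al. (2022), $\mathcal F_\phi$ consists of the $[0,1]$-valued functions $\langle\phi(s,a),w\rangle$ with $\|\phi(s,a)\|_2\le1$ and $\|w\|_2\le\sqrt d$. Definition 3.1 also allows features of any dimension, other norms, and nonlinear heads.

Without loss of generality, each $\mathcal F_\phi$ is nonempty and satisfies
$$f\in\mathcal F_\phi,\quad u,v\in[0,1]\quad\Longrightarrow\quad u+(v-u)f\in\mathcal F_\phi. \tag{1}$$
Indeed, if $P$ is admissible then $f=PV$ has this property. Discarding the functions that lack it, and then the empty classes, leaves the set of tasks unchanged. By (1), every $\mathcal F_\phi$ contains the constants in $[0,1]$.

Let $\mathcal X=[T]\times\mathcal S$. We identify distributions $\nu^1,\dots,\nu^T$ on $\mathcal S$ with the measure $\nu(E)=\frac1T\sum_t\nu^t(E^t)$ on $\mathcal X$, where $E^t=\{s:(t,s)\in E\}$. Kernels and policies extend to $\mathcal X$ task by task. Let $\mathcal F^T$ be the set of functions $f$ on $\mathcal X\times\mathcal A$ whose sections $f^1,\dots,f^T$ lie in a common $\mathcal F_\phi$. Then $P_hV\in\mathcal F^T$ for every $V:\mathcal X\to[0,1]$.

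### 3.2 Multitask RL and its one-step counterparts

Each quantity below is the least positive integer with the stated property.

- $N_T^{\rm RL}(\epsilon)$ is the number of episodes per task needed to output policies with $\mathbb E\frac1T\sum_t(V^*_t-V^{\hat\pi}_t)\le\epsilon$ on every instance satisfying Assumption 3.2.
- $N_T^{\rm CB}(\epsilon)$ is the number of samples per task needed for expected regret at most $\epsilon$ in the bandit problem described next.
- $N_T^{\rm SL}(\epsilon)$ is the least $n$ such that $\mathcal F^T$ has Rademacher average at most $\epsilon$ on every list with $n$ points from each task. This is the usual complexity measure of multitask supervised learning.
- $N^{\rm head}(\epsilon)$ is the least $M$ such that every $\mathcal F_\phi$ has Rademacher average at most $\epsilon$ on every list $(s_i,\pi(s_i))_{i\le M}$ with $\pi:\mathcal S\to\mathcal A$.

A **multitask contextual bandit** has unknown distributions $\nu^t$, an unknown $f\in\mathcal F^T$, and a known reward $r:\mathcal X\times(\mathcal A\cup\{\bot\})\to[0,2]$. To sample task $t$, the learner sees $s\sim\nu^t$, chooses $a\in\mathcal A$, and observes a Bernoulli label with mean $f^t(s,a)$. It may visit tasks in any order. Its output is a policy $\hat\pi:\mathcal X\to\mathcal A\cup\{\bot\}$, whose regret is
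$$\mathbb E_{x\sim\nu}\Big[\max_{a\in\mathcal A\cup\{\bot\}}(r+f)(x,a)-(r+f)(x,\hat\pi(x))\Big],\qquad f(x,\bot):=0.$$
The option to stop matters, because it lets an instance ask whether $f$ exceeds a known value.

## 4 Upstream multitask RL

With many actions, uniform exploration must be replaced by a design.

**Definition 4.1.** A randomized policy $q$ is a *$(\gamma,\alpha)$-design* if, for all $\phi\in\Phi$, $f\in\mathcal F_\phi$ and $s\in\mathcal S$,
$$\max_a f(s,a)\ge\gamma\quad\Longrightarrow\quad f(s,q)\ge\alpha .$$

The uniform policy is a $(\gamma,\gamma/K)$-design. Appendix B extracts a design from any bandit learner.

### 4.1 Algorithm design

Fix $\epsilon\in(0,1)$ and $\gamma=\epsilon/(9H)$. Take a $(\gamma,\alpha)$-design $q$ with $0<\alpha\le\gamma$, and let $M=N^{\rm head}(\alpha/32)$. Set
$$m=\Big\lceil\frac M{\alpha\gamma}\Big\rceil,\quad \eta=\frac{\gamma\alpha^2}{256mM},\quad \xi=\frac{\gamma\alpha\eta}{70},\quad \zeta=\Big(\frac{\alpha\xi}{16}\Big)^2,\quad J=\Big\lceil\frac1\zeta\Big\rceil .$$
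Let $\mathsf B$ be a bandit learner with expected regret at most $\zeta$ that uses $n=N_T^{\rm CB}(\zeta)$ samples per task. Let $\ell=\lceil c_0Jn/\xi^3\rceil$ for a large absolute constant $c_0$. Every subroutine uses fresh episodes and fresh randomness.

**Algorithm 1: MARBLE** (**MA**rking **R**are states with a **B**andit **LE**arner)

1. Let $\pi^0$ be any policy that never stops.
2. For $k=1,\dots,m$:
   - Define roll-in distributions $\nu_h=\nu_h^k$ by (2).
   - Set $\mathcal C_H=\{\emptyset\}$ and $U_H=\emptyset$, and choose any $\pi_H^k:\mathcal X\to\mathcal A$.
   - For $h=H-1,\dots,1$, build candidates $\mathcal C_h$, mark a set $U_h$, and learn $\pi_h^k$.
3. Let $\hat\nu=\nu^k$ for a uniformly random $k\in[m]$.
4. Receive the rewards and plan using $\hat\nu$.

**Roll-in distributions:** Let $d_h^\pi$ be the law of $x_h$ under $\pi$. Let $\nu P_h^q$ be the law of the next state when $x\sim\nu$ and the action follows $q$. Define
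$$\nu_1^k=P_0,\qquad \nu_{h+1}^k=\frac1{2k}\sum_{j=0}^{k-1}d^{\pi^j}_{h+1}+\frac12\,\nu_h^kP_h^q. \tag{2}$$
One episode yields one sample from any of these distributions.

**Candidate sets:** For $\pi:\mathcal S\to\mathcal A$ and $\theta\in[0,1]$, form a *threshold list* as follows. Give reward $1$ to the action $\pi(s)$, reward $1+\theta$ to $\bot$, and reward $0$ to all other actions. Draw $n$ states per task from $\nu_h$, and draw a random seed for $\mathsf B$. Run $\mathsf B$ on these states with each of the $2^{nT}$ label strings. For each run, record the subset of $\mathcal X$ on which the output agrees with $\pi$.

Form $J$ independent threshold lists, each with a uniform $\theta$ and with $\pi(s)\sim q_s$ drawn for every $s$. Let $\mathcal C_h$ consist of all sets
$$\Big\{x:\ \frac1J\sum_{j=1}^J\mathbf 1_{L_j}(x)\ge\frac{3\alpha}4\Big\},$$
where $L_j$ belongs to the $j$-th list. Thus $|\mathcal C_h|\le2^{JnT}$.

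**Marking:** We look for sets of states that lead to a rare set at the next step. The possible destinations are
$$\mathcal B=\{(C\setminus U_{h+1})\cap(I\times\mathcal S):\ C\in\mathcal C_{h+1},\ I\subseteq[T]\}.$$
Let $\lambda$ be the joint law of $x\sim\nu_h$ and its successor under $q$, and let $\nu'=\nu_hP_h^q$. Define
$$\mathrm{Sc}(D,B)=\lambda(D\times B)-\frac\alpha4\nu_h(D)-\frac2T\sum_t\big(\nu'^{\,t}(B^t)-\eta\big)_+ .$$
Let $\widehat{\mathrm{Sc}}$ be its empirical version, computed from $\ell$ transitions per task. Start with $U=\emptyset$. While some $C\in\mathcal C_h$ and $B\in\mathcal B$ satisfy $\widehat{\mathrm{Sc}}(C\setminus U,B)\ge\xi$, replace $U$ by $U\cup C$. The final set is $U_h$.

**Learning to reach marked states:** Run $\mathsf B$ with states from $\nu_h$ and with $r=0$. To label an action, play it, follow $\pi^k_{h+1},\dots,\pi_H^k$, and report whether $x_j\in U_j$ for some $j>h$. Let $\pi_h^k$ be the output, with $\bot$ replaced by an arbitrary action.

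**Planning:** For $h=H,\dots,1$, run $\mathsf B$ with states from $\hat\nu_h$ and reward $r_h$ to obtain $\hat\pi_h$. To label an action, play it, follow $\hat\pi_{h+1},\dots,\hat\pi_H$, and toss a coin whose bias is the reward collected after step $h$.

### 4.2 Theoretical results on sample complexity

Define the *coverage defect* of $\nu=(\nu_h)_h$ as
$$\Delta(\nu)=\max_\pi\ \max_{E_1,\dots,E_H:\ \nu_h(E_h)\le\xi}\ \mathbb P_\pi\big[x_h\in E_h\text{ for some }h\le H\big].$$
Here the task is uniformly random and the sets $E_h\subseteq\mathcal X$ are otherwise arbitrary.

**Theorem 4.2 (Reduction to bandits).** *Under Assumption 3.2, the reward-free phase of MARBLE achieves $\mathbb E\,\Delta(\hat\nu)\le\epsilon$. Its final policies have expected average suboptimality at most $\epsilon$. For an absolute constant $c$ and every $T$,*
$$N_T^{\rm CB}(3\epsilon)\ \le\ N_T^{\rm RL}(\epsilon)\ \le\ \frac{cM^{11}}{\alpha^{40}}\;N_T^{\rm CB}\Big(\frac{\alpha^{16}}{cM^4}\Big).$$

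The bandit problem itself controls both $\alpha$ and $M$, so neither is an additional assumption.

**Theorem 4.3 (Equivalence).** *Take any representation class and action set. Suppose $N_1^{\rm CB}(\epsilon)\le(d/\epsilon)^p$ for all $\epsilon\in(0,1)$, where $d\ge2$ and $p\ge1$. Then there is $\Lambda=(dH/\epsilon)^{O(p^2)}$ such that, for every $T$,*
$$N_T^{\rm RL}(\epsilon)\le\Lambda\,N_T^{\rm CB}(1/\Lambda)\le(dH/\epsilon)^{O(p^3)} .$$
*Hence RL has polynomial sample complexity if and only if the contextual bandit does.*

**Corollary 4.4 (The benefit of multitask learning).** *Suppose that, for some $d\ge1$ and all $n$, each $\mathcal F_\phi$ has Rademacher average at most $\sqrt{d/n}$ on any $n$ points. There is $\Lambda=(2dKH/\epsilon)^{O(1)}$, independent of $T$ and $\Phi$, such that*
$$N_T^{\rm RL}(\epsilon)\le\Lambda\,N_T^{\rm SL}(1/\Lambda),\qquad N_T^{\rm SL}(\epsilon)\le\Lambda\,N_T^{\rm RL}(1/\Lambda).$$
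*If $\Phi$ is finite, then $N_T^{\rm RL}(\epsilon)\le\Lambda\,(1+\ln|\Phi|/T)$.*

Thus the representation class disappears from the per-task cost once $T\ge\ln|\Phi|$. Standard Rademacher bounds give the following examples.

| Representation | Heads | $d$ |
|---|---|---|
| $\lVert\phi\rVert_2\le1$, any dimension | $\langle\phi,w\rangle$ with $\lVert w\rVert_2\le B$ | $B^2$ |
| $\phi\in[-1,1]^D$ | $\langle\phi,w\rangle$ with $\lVert w\rVert_1\le B$ | $2B^2\ln(2D)$ |
| $\lVert\phi\rVert_2\le1$, any dimension | $\sum_ic_i\langle\phi,w_i\rangle_+$ with $\sum_i\lvert c_i\rvert\,\lVert w_i\rVert_2\le B$ | $4B^2$ |

The first row covers every bounded kernel, with no condition on its eigenvalues. The last covers two-layer ReLU heads of any width.

The main difficulty is that a bandit learner supplies no confidence sets. It errs on an unknown set of small mass. The states that can lead into that set may have $1/\alpha$ times more mass, so propagating errors backward would cost $\alpha^{-H}$. The proof in Appendix A avoids this in three steps.

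**Step 1:** Learnable heads limit how many disjoint sets a kernel can target. Hence few states lead to rare sets at all (Lemma A.1).

**Step 2:** Marking finds the relevant states without knowing where the learner errs, and it marks little mass (Lemmas A.2 and A.3).

**Step 3:** Outside the marked sets, the mass of the error sets does not grow from step to step. So either the cover is good or the new policy reaches a marked state (Proposition A.4). By Step 1, the latter can happen in only a few rounds.

## 5 Downstream RL

We now ask what a perfectly learned representation provides. Let $T=1$ and $\Phi=\{\phi\}$, and suppose $\mathcal F=\mathcal F_\phi$ is convex. This includes linear heads under any norm constraint and all three examples above. The normalization (1) preserves convexity.

### 5.1 Rank across actions

**Definition 5.1 (Action rank).** Let $\mathrm{rk}(\epsilon)$ be the least positive integer $k$ with the following property. For every state $s$, there are actions $a_1(s),\dots,a_k(s)$ and vectors $w(s,a)\in\mathbb R^k$ with $\|w(s,a)\|_1\le k$ such that
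$$\Big|f(s,a)-\sum_{j=1}^kw_j(s,a)f(s,a_j(s))\Big|\le\epsilon\qquad\text{for all }f\in\mathcal F,\ a\in\mathcal A .$$

For admissible $P$, the distribution $P(\cdot|s,a)$ is then within $2\epsilon$ in $\ell_1$ of $\sum_jw_j(s,a)P(\cdot|s,a_j(s))$. This resembles the approximate linear MDPs used by Cheng et al. (2022), except that the basis measures may depend on the state.

### 5.2 Sample complexity for downstream RL

**Theorem 5.2.** *Let $\mathcal F$ be convex, $d\ge2$ and $p\ge1$. There is $p'$ depending only on $p$ such that the following hold, where each bound is asserted for all $\epsilon\in(0,1)$.*

*(a) If $N^{\rm head}(\epsilon)$ and $\mathrm{rk}(\epsilon)$ are at most $(d/\epsilon)^p$, then $N_1^{\rm RL}(\epsilon)\le(dH/\epsilon)^{p'}$ for every $H$.*

*(b) If $N_1^{\rm RL}(\epsilon)\le(d/\epsilon)^p$ for some $H$, then $N^{\rm head}(\epsilon)$ and $\mathrm{rk}(\epsilon)$ are at most $(d/\epsilon)^{p'}$.*

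The proof is in Appendix C. It shows that low rank across actions is necessary. The next example shows that low rank across states is not.

**Example 5.3.** Let $\mathcal S=\mathbb F_2^b$ and $K=2$, and let $v$ map $\mathcal S\times\mathcal A$ onto the nonzero vectors of $\mathbb F_2^b$. Let $P(\cdot|s,a)$ be uniform on the hyperplane $v(s,a)^\perp$. Its density has norm $\sqrt2$ in $L_2$ of the uniform distribution. So $P$ is admissible for a class in the first row of the table with $d=2$, and the sample complexity is bounded independently of $b$.

However, the $2^b-1$ distinct rows of $P$ are at pairwise $\ell_1$ distance $1$. If all of them lie within $1/4$ of a $k$-dimensional subspace, a volume comparison gives $6^k\ge2^b-1$. The approximate rank is therefore unbounded. The eluder dimension is exponential in $b$, since $P\mathbf 1_{u^\perp}-\frac12=\frac12\mathbf 1\{v(s,a)=u\}$ for each $u\ne0$.

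## 6 Conclusion

When a shared representation determines the transitions, long-horizon exploration costs only polynomially more than one-step learning, and the benefit of multitask learning carries over. Three questions remain. The first is to find the best exponents. The second is to determine when planning needs no further episodes, as in REFUEL of Cheng et al. (2022). The third is to transfer an estimated, frozen representation at this level of generality, since Section 5 assumes that the representation is known.

# Supplementary Materials

## A Proof of Theorem 4.2

**Proof overview:** Sections A.1–A.3 carry out the three steps of Section 4.2. Section A.4 sums over rounds and counts episodes. The parameters are those of Section 4.1.

### A.1 Step 1: Learnable heads limit where a kernel can go

For distributions $d_j$ and sets $B_j$, the sets $E_j=B_j\setminus\bigcup_{l>j}B_l$ are disjoint, and
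$$\sum_jd_j(B_j)\le\sum_jd_j(E_j)+\sum_{j<l}d_j(B_l). \tag{3}$$

**Lemma A.1.** *Let $P$ be an admissible kernel.*

*(a) For disjoint sets $E_1,\dots,E_M$, states $s_1,\dots,s_M$, and any randomized policy $p$ on $\mathcal A$,*
$$\sum_iP(E_i|s_i,p)\le M\alpha/16.$$

*(b) If $d_1,\dots,d_m$ are mixtures of the distributions $P(\cdot|s,a)$ and $E_1,\dots,E_m$ are disjoint, then $\sum_jd_j(E_j)\le\gamma m+M/\alpha$.*

*(c) For a distribution $\nu$ on $\mathcal S$, let $O$ be the set of states $s$ for which some $B\subseteq\mathcal S$ satisfies $\nu P^q(B)\le2\eta$ and $P(B|s,q)>\alpha/8$. Then $\nu(O)\le16M\eta/\alpha$.*

*Proof.* (a) By linearity, we may assume that $p$ is deterministic. Let $V_\sigma$ be the indicator of $\bigcup_{i:\sigma_i=1}E_i$. Then $PV_\sigma\in\mathcal F_\phi$ and $\mathbb E[\sigma_iV_\sigma]=\frac12\mathbf 1_{E_i}$. Hence
$$\frac1{2M}\sum_iP(E_i|s_i,p)=\mathbb E\,\frac1M\sum_i\sigma_i(PV_\sigma)(s_i,p)\le\frac\alpha{32}.$$

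(b) Choose $(s_j,a_j)$ to maximize $P(E_j|s,a)$, and call $j$ heavy if this maximum is at least $\gamma$. Applying the design to $P\mathbf 1_{E_j}$ gives $P(E_j|s_j,q)\ge\alpha$ for heavy $j$. By disjointness, each state serves at most $1/\alpha$ heavy indices.

If $M$ distinct states served heavy indices, part (a) would give $\gamma\le\alpha/16$, which is false. So at most $M/\alpha$ indices are heavy. Each contributes at most $1$, and every other index contributes at most $\gamma$.

(c) Assume $\nu(O)>0$, and fix a witness $B(s)$ for each $s\in O$. Draw $s_1,\dots,s_M$ independently from $\nu$ conditioned on $O$. For $j\ne l$, we have $\mathbb E\,P(B(s_l)|s_j,q)\le2\eta/\nu(O)$. Apply (3) with $d_j=P(\cdot|s_j,q)$ and $B_j=B(s_j)$, use (a), and take expectations:
$$\frac{M\alpha}8\le\frac{M\alpha}{16}+\frac{M^2\eta}{\nu(O)}.$$
Rearranging proves the claim. ∎

### A.2 Step 2: Candidates and marking

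**Lemma A.2.** *Fix $f\in\mathcal F^T$, and draw the states for the lists from $\nu$.*

*(a) For fixed $\pi$ and uniform $\theta$, the threshold list $\mathcal L$ satisfies*
$$\mathbb E\min_{L\in\mathcal L}\nu\big(L\,\triangle\,\{x:f(x,\pi)>\theta\}\big)\le3\sqrt\zeta .$$

*(b) There are a candidate $C$ and a set $Z$, both determined by $f$ and the lists, such that $\mathbb E\,\nu(Z)\le\xi$ and, for $x\notin Z$,*
$$x\in C\Rightarrow f(x,q)\ge\alpha/2,\qquad x\notin C\Rightarrow f(x,q)<\alpha .$$

*Proof.* (a) Imagine running $\mathsf B$ on the same states and seed with genuine labels from $f$. This is one of the enumerated runs. Let $L$ be its set.

The action $\pi(s)$ pays $1+f(x,\pi)$, stopping pays $1+\theta$, and every other action pays at most $1$. So the regret is at least $|f(x,\pi)-\theta|$ on the symmetric difference. The part where this quantity is at least $\sqrt\zeta$ has expected mass at most $\sqrt\zeta$. The remaining part has expected mass at most $2\sqrt\zeta$, because $\theta$ is uniform.

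(b) Let $(\pi_j,\theta_j)$ define the $j$-th list. For each $x$, the indicators $\mathbf 1\{f(x,\pi_j)>\theta_j\}$ are independent with mean $f(x,q)$. Let $L_j$ attain the minimum in (a), and put $g=\frac1J\sum_j\mathbf 1_{L_j}$. Then
$$\mathbb E\,\|g-f(\cdot,q)\|_{L_1(\nu)}\le\frac1{2\sqrt J}+3\sqrt\zeta\le4\sqrt\zeta .$$
Take $C=\{g\ge3\alpha/4\}$ and $Z=\{|g-f(\cdot,q)|>\alpha/4\}$. Markov's inequality gives $\mathbb E\,\nu(Z)\le16\sqrt\zeta/\alpha=\xi$. ∎

**Lemma A.3.** *Conditionally on everything before the marking sample at step $h$, with probability at least $1-\xi$:*

*(a) $\nu_h(U_h)\le128M\eta/\alpha^2$;*

*(b) $\mathrm{Sc}(C\setminus U_h,B)\le2\xi$ for all $C\in\mathcal C_h$ and $B\in\mathcal B$.*

*Proof.* Each iteration adds empirical mass at least $\xi$ to $U$, so there are at most $1/\xi$ iterations. Every set $D$ examined is thus a candidate minus a union of at most $1/\xi$ candidates. There are at most $(|\mathcal C_h|+1)^{1+1/\xi}$ such sets, and $|\mathcal B|\le2^T|\mathcal C_{h+1}|$.

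We therefore need to estimate $\exp(O(JnT/\xi))$ probabilities of the form $\lambda(D\times B)$, $\nu_h(D)$ or $\nu'(B)$. By Hoeffding's inequality, each estimate has error above $\xi/4$ with probability at most $2e^{-\ell T\xi^2/8}$. For $c_0$ large enough, all errors are at most $\xi/4$ with probability at least $1-\xi$.

The penalty in the score equals
$$2\max_{I\subseteq[T]}\big[\nu'(B\cap(I\times\mathcal S))-\eta|I|/T\big],$$
and $\mathcal B$ is closed under restriction to a set of tasks. So $|\widehat{\mathrm{Sc}}-\mathrm{Sc}|\le\xi$ for all pairs examined. The stopping rule now gives (b).

For (a), let $O^t$ be the set in Lemma A.1(c) for $P_h^t$ and $\nu_h^t$. In each task,
$$\lambda^t(D^t\times B^t)-2\big(\nu'^{\,t}(B^t)-\eta\big)_+\le\nu_h^t(D^t\cap O^t)+\frac\alpha8\nu_h^t(D^t).$$
If $\nu'^{\,t}(B^t)\le2\eta$, this follows from the definition of $O^t$. Otherwise the left side is negative. Averaging over tasks gives
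$$\mathrm{Sc}(D,B)\le\nu_h(D\cap O)-\frac\alpha8\nu_h(D).$$
The accepted sets $D=C\setminus U$ have nonnegative true score and partition $U_h$. Summing over them gives $\nu_h(U_h)\le8\nu_h(O)/\alpha\le128M\eta/\alpha^2$. ∎

### A.3 Step 3: A poor cover leads to a marked state

**Proposition A.4.** *In round $k$, conditionally on the earlier rounds,*
$$\Delta(\nu^k)\le\mathbb E\sum_{h=1}^Hd_h^{\pi^k}(U_h)+3H\gamma .$$

*Proof.* Fix sets $E_h$ that attain $\Delta(\nu^k)$. They do not depend on the randomness of round $k$.

Let $W_h^*(x)$ be the largest probability of visiting one of $E_h,\dots,E_H$, starting from $x$ at step $h$. Let $W_h(x)$ be the probability that $\pi^k$ visits one of $U_h,\dots,U_H$ from the same start.

For $h<H$, the labels used to learn $\pi_h^k$ have mean $P_hW_{h+1}\in\mathcal F^T$. Replacing $\bot$ by an action does not increase the regret. Hence
$$G_h=\Big\{x:\max_a(P_hW_{h+1})(x,a)-(P_hW_{h+1})(x,\pi_h^k)>\gamma\Big\}$$
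satisfies $\mathbb E\,\nu_h(G_h)\le\zeta/\gamma\le\xi$.

**Defining the bad sets.** Start with $C_H=Z_H=G_H=\emptyset$. Once $C_h$ and $Z_h$ are defined, put
$$D_h=C_h\setminus U_h,\qquad Y_h=Z_h\cup G_h\cup E_h,\qquad B_h=D_h\cup Y_h .$$
For $h<H$, define
$$I_{h+1}=\{t:(\nu_hP_h^q)^t(D_{h+1}^t)\le\eta\},\qquad f_h=P_h\mathbf 1_{B_{h+1}\cap(I_{h+1}\times\mathcal S)} .$$
The function $f_h$ lies in $\mathcal F^T$. It is determined before the lists at step $h$ are drawn, because the algorithm works backward. Let $C_h\in\mathcal C_h$ and $Z_h$ be given by Lemma A.2(b) for $f_h$. Then $\mathbb E\,\nu_h(Y_h)\le3\xi$ for every $h$.

**Bounding their mass.** Let $h<H$ and $B=D_{h+1}\cap(I_{h+1}\times\mathcal S)$. This set belongs to $\mathcal B$ and has zero penalty. By (2), $\nu_hP_h^q\le2\nu_{h+1}$. Since $f_h(x,q)\ge\alpha/2$ on $D_h\setminus Z_h$,
$$\lambda(D_h\times B)\ge\frac\alpha2\big(\nu_h(D_h)-\nu_h(Z_h)\big)-2\nu_{h+1}(Y_{h+1}).$$
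On the event of Lemma A.3, part (b) of that lemma gives
$$\frac\alpha4\nu_h(D_h)\le2\xi+\frac\alpha2\nu_h(Z_h)+2\nu_{h+1}(Y_{h+1}).$$
The mass of $D_{h+1}$ does not appear on the right, which is why errors do not compound. Adding the failure probability $\xi$, we obtain
$$\mathbb E\,\nu_h(D_h)\le35\xi/\alpha .$$
It follows that $\mathbb E\,\nu_1(B_1)\le38\xi/\alpha\le\gamma$. Also, the fraction of tasks outside $I_{h+1}$ is at most $2\nu_{h+1}(D_{h+1})/\eta$, whose expectation is at most $70\xi/(\alpha\eta)=\gamma$.

**Comparing the values.** Let $t\in I_2\cap\dots\cap I_H$. We claim that
$$W_h^*(x)\le W_h(x)+2\gamma(H-h)\qquad\text{for all }x=(t,s)\notin B_h. \tag{4}$$
For $h=H$, the left side is zero. For $h<H$ and $x\in U_h$, we have $W_h(x)=1$.

In the remaining case, $x$ lies outside both $C_h$ and $Z_h$, so $f_h(x,q)<\alpha$. The design then gives $P_h(B_{h+1}|x,a)<\gamma$ for every action $a$. Since $x\notin E_h\cup G_h$, induction yields
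$$\begin{aligned}W_h^*(x)=\max_a(P_hW^*_{h+1})(x,a)&\le\max_a(P_hW_{h+1})(x,a)+2\gamma(H-h-1)+\gamma\\&\le W_h(x)+2\gamma(H-h).\end{aligned}$$
This proves (4).

Integrate (4) at $h=1$ against $\nu_1=P_0$. The excluded states and tasks have expected mass at most $H\gamma$. Finally, $\mathbb E_{\nu_1}W_1^*=\Delta(\nu^k)$ and $\mathbb E_{\nu_1}W_1\le\sum_hd_h^{\pi^k}(U_h)$. ∎

### A.4 Complexity characterization

**Coverage.** Write $U_h^k$ for the marked set in round $k$. By (2), $\sum_{j<k}d_h^{\pi^j}\le2m\nu_h^k$. Apply (3) and Lemma A.1(b) in each task, and average:
$$\sum_{k=1}^md_h^{\pi^k}(U_h^k)\le\gamma m+\frac M\alpha+2m\sum_{k=1}^m\nu_h^k(U_h^k).$$
This also holds for $h=1$, where all occupancies equal $P_0$ and disjoint sets have total mass at most $1$. Lemma A.3(a) gives
$$\frac1m\sum_k\mathbb E\,d_h^{\pi^k}(U_h^k)\le\gamma+\frac M{\alpha m}+2m\Big(\frac{128M\eta}{\alpha^2}+\xi\Big)\le4\gamma .$$
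By Proposition A.4, $\mathbb E\,\Delta(\hat\nu)\le7H\gamma$.

**Planning.** At step $h$, the labels have mean $P_hV^{\hat\pi}_{h+1}\in\mathcal F^T$. Let
$$E_h=\{x:\max_aQ_h^{\hat\pi}(x,a)-V_h^{\hat\pi}(x)>\gamma\}.$$
Markov's inequality gives $\mathbb P[\hat\nu_h(E_h)>\xi]\le\zeta/(\gamma\xi)\le\gamma$. Outside $E_h$,
$$V_h^*(x)-V_h^{\hat\pi}(x)\le\gamma+\max_{a\in\mathcal A}P_h(V^*_{h+1}-V^{\hat\pi}_{h+1})(x,a),$$
and on $E_h$ the difference is at most $1$. So whenever $\hat\nu_h(E_h)\le\xi$ for all $h$, the average suboptimality is at most $H\gamma+\Delta(\hat\nu)$. Its expectation is therefore at most $9H\gamma=\epsilon$.

**Episodes.** Each task is used for at most $mH(Jn+\ell+n)+Hn$ episodes. Since $H\le1/\gamma\le1/\alpha$,
$$m=O(M\alpha^{-2}),\qquad \xi^{-1}=O(M^2\alpha^{-7}),\qquad \zeta^{-1}=O(M^4\alpha^{-16}).$$
The total is $O(M^{11}\alpha^{-40}n)$, which proves the upper bound.

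**Lower bound.** Given a bandit instance $(\nu,f,r)$, let $P_0=\nu$ and $r_1=r/3$. At the first step, move to a state $s^+$ with probability $f(x,a)$ and to another state $s^-$ otherwise. At step $2$, pay $1/3$ in $s^+$. Make all other rewards zero and all later kernels constant.

These kernels are admissible by (1). One bandit sample simulates one episode, and the regret equals three times the average suboptimality. Hence $N_T^{\rm CB}(3\epsilon)\le N_T^{\rm RL}(\epsilon)$. ∎

## B Proofs of Theorem 4.3 and Corollary 4.4

### B.1 Supporting lemmas

**Lemma B.1.** *Let $\beta\in(0,1)$ and $n=N_1^{\rm CB}(\beta/8)$. For each state $s$, there is a distribution $q_s$ on $\mathcal A$ such that, whenever $\frac12+g\in\bigcup_\phi\mathcal F_\phi$ and $|g|\le\frac14$,*
$$\max_ag(s,a)\ge\beta\quad\Longrightarrow\quad\mathbb E_{a\sim q_s}\,g(s,a)^2\ge\frac1{8n}.$$

*Proof.* Run the learner for exactly $n$ samples on the single state $s$, with $r(s,\bot)=(1+\beta)/2$ and all other rewards zero. Let $q_s$ be its expected action frequencies when $f=\frac12$.

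When $f=\frac12$, not stopping has regret $\beta/2$, so the output stops with probability at least $3/4$. When $f=\frac12+g$, stopping has regret at least $\beta/2$, so the output stops with probability at most $1/4$. By Pinsker's inequality, the KL divergence of the first run from the second is at least $1/2$. By the chain rule, it equals
$$n\,\mathbb E_{q_s}\Big[-\tfrac12\ln(1-4g^2)\Big]\le4n\,\mathbb E_{q_s}g^2.\qquad∎$$

**Lemma B.2.** *For $\beta\in(0,1)$,*
$$N^{\rm head}(\beta)\le\Big\lceil\frac8{\beta^2}N_1^{\rm CB}\Big(\frac{\beta^2}{36}\Big)\Big\rceil,\qquad N_T^{\rm SL}(\beta)\le\Big\lceil\frac{8K^2}{\beta^2}N_T^{\rm CB}\Big(\frac{\beta^2}{36K^2}\Big)\Big\rceil .$$

*Proof.* Lemma A.2(a) holds for any accuracy $\zeta$, with $n=N_T^{\rm CB}(\zeta)$. Fix a policy $\pi$, points $x_i$ with $N$ from each task, and weights $w_i\in\{0,1\}$. Let $\nu$ be the empirical distribution of the points. Draw $\theta$ and a threshold list independently of the signs $\sigma$.

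Choose any $f_\sigma\in\mathcal F^T$ for each $\sigma$, and write $f_\sigma(x,\pi)=\mathbb E_\theta\mathbf 1\{f_\sigma(x,\pi)>\theta\}$. Replacing this indicator by the nearest set in the list costs at most $3\sqrt\zeta$ in expectation. The list has at most $2^{nT}$ members, so Lemma D.1(a) gives
$$\mathbb E\sup_{f\in\mathcal F^T}\frac1{NT}\sum_i\sigma_iw_if(x_i,\pi)\le3\sqrt\zeta+\sqrt{2n/N}.$$
Taking $T=1$ and $w_i=1$ proves the first claim. For points $(x_i,a_i)$, sum this inequality over the $K$ constant policies $\pi\equiv a$, with $w_i=\mathbf 1\{a_i=a\}$. This proves the second. ∎

### B.2 Proof of Theorem 4.3

Apply Lemma B.1 with $\beta=\gamma/4$ and $g=f/4$, which is allowed by (1). If $\max_af(s,a)\ge\gamma$, then
$$f(s,q)\ge\mathbb E_{q_s}f^2\ge\frac2{N_1^{\rm CB}(\gamma/32)}.$$
So $q$ is a design with $\alpha=\min\{\gamma,\,2/N_1^{\rm CB}(\gamma/32)\}\ge(dH/\epsilon)^{-O(p)}$.

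Lemma B.2 gives $M\le(dH/\epsilon)^{O(p^2)}$, and Theorem 4.2 gives the first inequality. The second follows from $N_T^{\rm CB}\le N_1^{\rm CB}$, which holds because the tasks can be solved separately. The converse is the lower bound in Theorem 4.2. ∎

### B.3 Proof of Corollary 4.4

Use the uniform design, so that $\alpha=\gamma/K$ and $M\le\lceil1024d/\alpha^2\rceil$.

To solve the bandit, take $N_T^{\rm SL}(\beta)$ samples per task with uniform actions. Fit $\hat f$ by least squares and act greedily for $r+\hat f$. By Lemma D.2, the expected regret is at most
$$2\,\mathbb E\max_a|\hat f-f|\le4\sqrt{K\beta}.$$
Thus $N_T^{\rm CB}(\zeta)\le N_T^{\rm SL}(\zeta^2/(16K))$, and Theorem 4.2 gives the first inequality. The second follows from Lemma B.2 and the lower bound in Theorem 4.2.

Now let $\Phi$ be finite, and fix $n$ points per task. For fixed $\phi$, the supremum of the signed average over $\mathcal F_\phi\times\dots\times\mathcal F_\phi$ has mean at most $\sqrt{d/n}$. Flipping one sign changes it by at most $2/(nT)$. By Lemma D.1(a), the Rademacher average of $\mathcal F^T$ is at most
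$$\sqrt{d/n}+\sqrt{2\ln|\Phi|/(nT)}.$$
Hence $N_T^{\rm SL}(\beta)\le\lceil(2d+4\ln|\Phi|/T)/\beta^2\rceil$. Enlarging $\Lambda$ gives the last claim. ∎

## C Proof of Theorem 5.2

### C.1 Sufficiency

Let $k=\mathrm{rk}(\epsilon/8)$ and $\beta=\epsilon^2/(64k^4)$. In the bandit, take $N^{\rm head}(\beta)$ samples, playing $a_j(s)$ for a uniform $j\in[k]$. Split the sample according to $j$ and apply contraction to each part. This shows that $\mathcal F$ has Rademacher average at most $k\beta$ on the sample.

By Lemma D.2, the least-squares fit $\hat f$ has expected squared error at most $4k\beta$. Therefore
$$\mathbb E\max_j|(\hat f-f)(s,a_j(s))|\le2k\sqrt\beta .$$
Applying Definition 5.1 to both $f$ and $\hat f$ gives
$$\mathbb E\max_a|\hat f-f|\le\epsilon/4+2k^2\sqrt\beta=\epsilon/2.$$
The greedy policy thus has expected regret at most $\epsilon$. So $N_1^{\rm CB}(\epsilon)\le(d/\epsilon)^{O(p^2)}$, and Theorem 4.3 proves (a).

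### C.2 Necessity

Theorem 4.2 gives $N_1^{\rm CB}(\epsilon)\le(3d/\epsilon)^p$, and Lemma B.2 then bounds $N^{\rm head}$. It remains to bound the action rank.

Fix $s$ and let
$$\mathcal G=\Big\{\tfrac12\big(f(s,\cdot)-\tfrac12\big):f\in\mathcal F\Big\}.$$
This class is convex and bounded by $\frac14$. By (1), it is symmetric and contains the constant $\frac14$. For any $\beta\in(0,1)$ and $n=N_1^{\rm CB}(\beta/8)$, Lemma B.1 gives a distribution $q$ such that, for all $g\in\mathcal G$,
$$\|g\|_\infty\ge\beta\quad\Longrightarrow\quad\|g\|_{L_2(q)}^2\ge\frac1{8n}. \tag{5}$$
Since $\|g\|_\infty\le\frac14$, it follows that $\|g\|_\infty\le\beta+\sqrt n\,\|g\|_{L_2(q)}$.

**A Rademacher bound over actions.** For each action $a$,
$$\sup_{g\in\mathcal G}\ \min_{\|u\|_{L_2(q)}\le\sqrt n}\big[g(a)-\langle u,g\rangle_{L_2(q)}\big]\le\beta .$$
By the minimax theorem and symmetry, some $u_a$ of norm at most $\sqrt n$ satisfies $|g(a)-\langle u_a,g\rangle|\le\beta$ for all $g\in\mathcal G$. On any $k$ actions, the Rademacher average of $\mathcal G$ is therefore at most
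$$\beta+\mathbb E\Big\|\frac1k\sum_j\sigma_ju_{a_j}\Big\|_{L_2(q)}\le\beta+\sqrt{N_1^{\rm CB}(\beta/8)/k}. \tag{6}$$
This holds for every $\beta\in(0,1)$.

**Choosing the actions.** Now fix $\beta=\epsilon/4$, with its $n$ and $q$. Put
$$k=(32n)^2\,N_1^{\rm CB}\big(1/(256n)\big).$$
By (6) at scale $1/(32n)$, the Rademacher average of $\mathcal G$ on any $k$ actions is at most $1/(16n)$.

Draw $a_1,\dots,a_k$ independently from $q$. Squaring is $\frac12$-Lipschitz on $[-\frac14,\frac14]$. By Lemma D.1(b) and (c), some realization satisfies
$$\sup_{g\in\mathcal G}\Big[\|g\|^2_{L_2(q)}-\frac1k\sum_jg(a_j)^2\Big]\le\frac1{16n}.$$
Together with (5), this shows that $\|g\|_\infty\ge\beta$ implies $\max_j|g(a_j)|\ge1/(4\sqrt n)$. Hence every $g\in\mathcal G$ satisfies
$$\|g\|_\infty\le\beta+\sqrt n\,\max_j|g(a_j)| .$$

Apply the minimax theorem again, now over an $\ell_1$ ball. For each action $a$, it gives $w$ with $\|w\|_1\le\sqrt n\le k$ such that $|g(a)-\sum_jw_jg(a_j)|\le\beta$ for all $g\in\mathcal G$. Each $f(s,\cdot)$ equals $2g+2\cdot\frac14$, where both $g$ and $\frac14$ belong to $\mathcal G$. Its error is thus at most $4\beta=\epsilon$. We conclude that $\mathrm{rk}(\epsilon)\le k\le(d/\epsilon)^{O(p^2)}$. ∎

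## D Auxiliary lemmas

The first lemma collects standard facts; see Shalev-Shwartz and Ben-David (2014, Chapter 26). Part (a) combines the bounded-differences bound on the moment generating function with the sub-Gaussian maximal inequality.

**Lemma D.1.**

*(a) Let $Z_1,\dots,Z_L$ be functions of $N$ independent signs, each changing by at most $2/N$ when one sign is flipped. Then $\mathbb E\max_lZ_l\le\max_l\mathbb EZ_l+\sqrt{2\ln L/N}$.*

*(b) For independent points $z_1,\dots,z_N$, the quantity $\mathbb E\sup_g\frac1N\sum_i(\mathbb Eg(z_i)-g(z_i))$ is at most twice the expected Rademacher average.*

*(c) Applying a $\kappa$-Lipschitz map to each coordinate multiplies a Rademacher average by at most $\kappa$. The maps may differ between coordinates.*

**Lemma D.2.** *Let $(z_i,y_i)$ be independent, with $y_i\in\{0,1\}$ and $\mathbb E[y_i|z_i]=f(z_i)$, where $f$ belongs to a class $\mathcal G$ of $[0,1]$-valued functions on a finite set. Let $\hat f$ minimize the empirical squared loss over the closure of $\mathcal G$. If $\mathcal G$ has expected Rademacher average at most $\beta$, then $\mathbb E\|\hat f-f\|^2\le4\beta$, where the norm is $L_2$ of the average law of the $z_i$.*

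*Proof.* Let $L$ and $\hat L$ be the expected and empirical squared losses. Since $\hat L(\hat f)\le\hat L(f)$,
$$\|\hat f-f\|^2=L(\hat f)-L(f)\le\sup_{g\in\mathcal G}(L-\hat L)(g)+(\hat L-L)(f).$$
The last term has mean zero. The squared loss is $2$-Lipschitz on $[0,1]$, so Lemma D.1(b) and (c) bound the expected supremum by $4\beta$. ∎
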